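# An Exact Convergence Criterion for Tabular SARSA(λ) under Persistent Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy reinforcement-learning algorithms learn from the actions they execute, so their convergence depends on how they explore. Single-step SARSA with rank-based exploration is known to converge in every finite discounted Markov decision process (MDP), under all learning rates that meet the usual stochastic-approximation conditions. We determine exactly when this guarantee holds for multi-step updates and other exploration rules. We consider lookup tables and fixed rules that try every action, depend only on differences of Q values, and are mildly regular. Each rule has an explicit threshold $\lambda^*$, and the guarantee holds for online SARSA(λ) if and only if $\lambda\le\lambda^*$. For rank-based exploration, $\lambda^*$ is the smallest action probability divided by the largest. For online $N$-step SARSA with $N\ge2$, the guarantee holds only if the rule ignores the Q values. The counterexamples behind these statements use discounts near one and adaptive learning rates. We also classify the rules that use only the ordering of the Q values. Each either has $\lambda^*>0$, or makes even SARSA(0) oscillate almost surely in some MDP, at any discount and with ordinary learning rates.

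**Keywords:** reinforcement learning, on-policy, eligibility traces, exploration, convergence

## 1. Introduction

An on-policy reinforcement-learning (RL) algorithm uses its value estimates to choose actions, and then uses the chosen actions to revise the estimates. Its designer must decide how to explore and how many steps of experience to include in each update. These decisions interact, because a multi-step update includes the payoffs of actions that were chosen using estimates that may be wrong.

Singh, Jaakkola, Littman, and Szepesvári (2000) gave the first convergence proofs for on-policy control. They showed that SARSA(0) converges when exploration decays, and also when exploration persists and actions are selected by rank. In the second case, the limit is the best policy compatible with the exploration. They conjectured that persistent Boltzmann exploration behaves differently, and they named the restriction to single-step updates as the main limitation of their work.

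Later results cover parts of this ground. A non-expansive backup suffices for single-step convergence (Littman & Szepesvári, 1996), while the Boltzmann backup can have several fixed points (Asadi & Littman, 2017). Smooth exploration is safe if its Lipschitz constant is small enough for the MDP at hand (Perkins & Precup, 2002; Melo et al., 2008). Multi-step control with greedy policies converges when all states are updated together (Tsitsiklis, 2002), but asynchronous policy iteration and Monte Carlo control can cycle (Williams & Baird, 1993; Bertsekas & Tsitsiklis, 1996, Example 5.12). Oliviers and Vinnicombe (2026) and Chen (2026) study the Monte Carlo case further. Guarantees for off-policy traces require either a bound on $\lambda$ that vanishes as the discount approaches one (Harutyunyan et al., 2016), or corrected traces and conditions on the initial values and target policies (Munos et al., 2016).

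In this paper, we give a necessary and sufficient condition for lookup tables and a broad class of persistent exploration rules, defined in Section 2.2. Online SARSA(λ) converges in every finite MDP, under all learning rates that Singh et al. allow, exactly when $\lambda$ is at most a number $\lambda^*$ computed from the rule. To our knowledge, the positive half is the first convergence theorem for SARSA(λ) control with $\lambda>0$ that places no further restriction on the discount or the learning rates. The negative half applies to every rule in the class.

We then classify the rules that depend only on the ordering of the Q values, for both convergence and optimality. One consequence is that, among rules that add noise to the greedy action and favor that action, only $\epsilon$-greedy exploration guarantees convergence. We do not treat function approximation or decaying exploration.

## 2. Learning in Markov Decision Problems

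An MDP has a finite state set $S$, actions $A=\{1,\dots,m\}$ with $m\ge2$, transition probabilities $P^a_{ss'}$, and a discount $0<\gamma<1$. Payoffs have means $R(s,a)$ and finite variances. All MDPs in this paper are communicating. A *table* $Q$ assigns a number to each state-action pair, and $Q(s)\in\mathbb R^m$ is its row for state $s$. Norms are maximum norms. Adding a scalar to a vector adds it to each entry, and $\mathbf 1_a$ is the $a$th unit vector.

### 2.1. Multi-Step On-Policy Algorithms

At time $t$, the learner has a table $Q_t$ and a current pair $x_t=(s_t,a_t)$. It observes $r_t$ and $s_{t+1}$, selects $a_{t+1}$ using $Q_t$, and sets

$$
\delta_t=r_t+\gamma Q_t(x_{t+1})-Q_t(x_t),\qquad Q_{t+1}(x)=Q_t(x)+e_t(x)\,\delta_t . \tag{1}
$$

The eligibility trace is

$$
e_t(x)=\sum_{k\le t:\ x_k=x}\alpha_k(x)\,\gamma^{t-k}w_{t-k},\qquad
w_j=\begin{cases}\lambda^j,&j<N,\\ 0,&j\ge N.\end{cases} \tag{2}
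$$

Here $0\le\lambda\le1$, $2\le N\le\infty$, and $w_0=1$. With $N=\infty$ this is SARSA(λ) with accumulating traces (Rummery & Niranjan, 1994), where each visit keeps its own learning rate. With $\lambda=0$ it is SARSA(0). With $\lambda=1$ and $N<\infty$ it is the online form of $N$-step SARSA. We use the name SARSA(λ) for every $N$.

Let $\mathcal H_t$ be the history through the choice of $a_t$ and $\alpha_t$. As in Singh et al. (2000), the rates $\alpha_t(x)\in[0,1]$ may depend on the pair and on the history. They are *admissible* if, with probability one (w.p.1), every pair $x$ satisfies

$$
\sum_{t:\,x_t=x}\alpha_t(x)=\infty,\qquad \sum_{t:\,x_t=x}\alpha_t(x)^2<\infty .
$$

### 2.2. Learning Policies

An *exploration rule* is a Borel map $\pi$ from $\mathbb R^m$ to probability vectors on $A$. The learner draws $a_{t+1}$ from $\pi(Q_t(s_{t+1}))$. We require three properties throughout.

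1. *Shift invariance:* $\pi(q+c)=\pi(q)$ for every scalar $c$.
2. *Persistence:* each action's probability is bounded away from zero on bounded sets.
3. *Regularity:* $\pi(q)$ is a convex combination of limits of the form $\lim_i\pi(q^i)$, where $q^i\to q$ and $\pi$ is continuous at each $q^i$.

Regularity permits jumps and random tie-breaking. The class includes Boltzmann and $\epsilon$-greedy exploration. It also includes the restricted rank-based randomized (RRR) policies of Singh et al., which select the action of rank $i$ with probability $T(i)$, provided that $T(1)\ge\dots\ge T(m)>0$.

We call SARSA(λ) *reliable* under $\pi$ if $Q_t$ converges w.p.1 in every MDP, from every initial table, under all admissible learning rates.

The *backup* of a rule is $\Phi(q)=\langle\pi(q),q\rangle$. Its *threshold* is

$$
\lambda^*(\pi)=\inf\left\{\frac{\Phi(q+h)-\Phi(q)}{\langle\pi(q),h\rangle}\ :\ q\in\mathbb R^m,\ h\ne0,\ \text{with } h\ge0\text{ or }h\le0\right\}. \tag{3}
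$$

The denominator is the change in the backup if the action probabilities were held fixed. The numerator is the change when they respond to $h$. Constant vectors $h$ show that $\lambda^*\le1$. The threshold is negative exactly when $\Phi$ is not monotone.

## 3. Results

Theorems 1 and 2 show that, for every $N\ge2$,

$$
\text{SARSA}(\lambda)\text{ is reliable under }\pi\quad\Longleftrightarrow\quad\lambda\le\lambda^*(\pi).
$$

Theorems 3 and 4 then treat rules that use only the ordering of the Q values.

### 3.1. Convergence of SARSA(λ) up to the Threshold

We use the following published result.

**LEMMA 1** (Singh et al., 2000, Lemma 1). *Let $x$ range over a finite set, and let*
$$D_{t+1}(x)=(1-\beta_t(x))D_t(x)+\beta_t(x)F_t(x),$$
*where $\beta_t$, $D_t$ and $F_{t-1}$ are $\mathcal H_t$-measurable. Then $D_t\to0$ w.p.1 under these conditions:*

1. *$0\le\beta_t(x)\le1$, $\sum_t\beta_t(x)=\infty$ and $\sum_t\beta_t(x)^2<\infty$ w.p.1.*
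2. *$\|E\{F_t\mid\mathcal H_t\}\|\le\kappa\|D_t\|+c_t$, where $0\le\kappa<1$ and $c_t\to0$ w.p.1.*
3. *$\mathrm{Var}\{F_t(x)\mid\mathcal H_t\}\le K(1+\|D_t\|)^2$ for a constant $K$.*

The next inequality is the multi-step counterpart of non-expansion.

**LEMMA 2.** *If $0\le\ell\le\lambda^*(\pi)$, then for all $q$ and $\bar q$,*
$$
\big|\Phi(q)-\Phi(\bar q)-\ell\langle\pi(q),q-\bar q\rangle\big|\le(1-\ell)\|q-\bar q\|.
$$

**Proof:** Let $M=\|q-\bar q\|$ and $h=\bar q+M-q\ge0$. Equation 3 and shift invariance give
$$\Phi(\bar q)+M-\Phi(q)\ge\ell\big(M-\langle\pi(q),q-\bar q\rangle\big),$$
which is the upper bound. The choice $h=\bar q-M-q\le0$ gives the lower bound. ∎

If $\lambda^*\ge0$, the case $\ell=0$ shows that $\Phi$ is a non-expansion. There is then a unique table $\bar Q$ with

$$
\bar Q(s,a)=R(s,a)+\gamma\sum_{s'}P^a_{ss'}\,\Phi(\bar Q(s')). \tag{4}
$$

**THEOREM 1.** *If $0\le\lambda\le\lambda^*(\pi)$, then $Q_t\to\bar Q$ w.p.1 in every MDP, from every initial table, under all admissible learning rates.*

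**Proof:** We find a change of variables, in the spirit of perturbed test functions (Kushner & Yin, 2003), that puts Equation 1 in the form of Lemma 1.

Let $f_t(x)$ be the part of $e_t(x)$ due to visits before time $t$. Then $f_{t+1}$ is $\mathcal H_t$-measurable and $0\le f_{t+1}\le\gamma\lambda e_t$. Our effective learning rate is the amount of trace that expires at step $t$:

$$
\beta_t=e_t-f_{t+1},\qquad\text{so that}\qquad(1-\gamma)e_t\le\beta_t\le e_t. \tag{5}
$$

Admissibility gives $\sum_t\beta_t(x)=\infty$. The trace is bounded by the convolution of a square-summable sequence with $(\gamma^j)$. Hence $\sum_t\|e_t\|^2<\infty$, and so $\sum_t\beta_t(x)^2<\infty$.

Put $\Delta_t=Q_t-\bar Q$ and

$$
D_t(x)=\Delta_t(x)+f_t(x)\big(\Delta_t(x)-\Delta_t(x_t)\big).
$$

We may replace $f_t$ by $e_t$ in this definition, because they differ only at $x_t$. In particular,

$$
\|D_t-\Delta_t\|\le2\|e_t\|\,\|\Delta_t\|. \tag{6}
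$$

Substituting $\Delta_{t+1}=\Delta_t+\delta_te_t$ gives

$$
D_{t+1}(x)-D_t(x)=U_t(x)-\beta_t(x)\Delta_t(x)+f_{t+1}(x)\,\delta_t\big(e_t(x)-e_t(x_{t+1})\big), \tag{7}
$$

where
$$U_t(x)=e_t(x)\big(\delta_t+\Delta_t(x_t)\big)-f_{t+1}(x)\Delta_t(x_{t+1}).$$

Write $q=Q_t(s_{t+1})$ and $\bar q=\bar Q(s_{t+1})$. By Equation 4,

$$
E\{U_t(x)\mid\mathcal H_t\}=E\Big\{\gamma e_t(x)\big(\Phi(q)-\Phi(\bar q)\big)-f_{t+1}(x)\langle\pi(q),q-\bar q\rangle\ \Big|\ \mathcal H_t\Big\}.
$$

If $e_t(x)>0$, Lemma 2 applies with $\ell=f_{t+1}(x)/(\gamma e_t(x))\le\lambda$. It yields

$$
|E\{U_t(x)\mid\mathcal H_t\}|\le\big(\gamma e_t(x)-f_{t+1}(x)\big)\|\Delta_t\|\le\gamma\beta_t(x)\|\Delta_t\|. \tag{8}
$$

Define $F_t$ by $D_{t+1}=(1-\beta_t)D_t+\beta_tF_t$. If $\beta_t(x)=0$, the right side of Equation 7 vanishes and we take $F_t(x)=0$. The traces are bounded by $1/(1-\gamma)$ and the payoffs have finite variance. Equations 5–8 therefore give, for a constant $C$,

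$$
\|E\{F_t\mid\mathcal H_t\}\|\le\gamma\|\Delta_t\|+C\|e_t\|(1+\|\Delta_t\|),\qquad
E\{F_t(x)^2\mid\mathcal H_t\}\le C(1+\|\Delta_t\|)^2 .
$$

Choose $0<\eta<1/4$ with $\kappa=(\gamma+C\eta)/(1-2\eta)<1$. Whenever $\|e_t\|\le\eta$, Equation 6 gives $\|\Delta_t\|\le\|D_t\|/(1-2\eta)$. At those times, conditions 2 and 3 of Lemma 1 hold with $c_t=C\|e_t\|$.

Fix $n$, and let $\tau_n$ be the first $t\ge n$ with $\|e_t\|>\eta$. From $\tau_n$ onward, replace $F_t$ by zero and $\beta_t$ by $\min(\beta_t,1)$. Lemma 1 applies to this modified process, started at time $n$. Thus $D_t\to0$ and $\Delta_t\to0$ w.p.1 on the event $\tau_n=\infty$. Since $e_t\to0$, that event occurs for some $n$ w.p.1. ∎

The proof also covers the common implementation in which a deterministic, non-increasing $\alpha_t$ multiplies the whole accumulating trace. There $f_{t+1}=(\alpha_{t+1}/\alpha_t)\gamma\lambda e_t\le\gamma\lambda e_t$, as required.

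### 3.2. Non-Convergence of SARSA(λ) above the Threshold

Learning rates control which entries of the table move quickly. As in the example of Williams and Baird (1993), we use this freedom to keep outdated values in circulation.

Start a trajectory at a pair $x$, and compute its actions and errors $\delta_j$ from an arbitrary history-dependent sequence of tables. Call $E\sum_{j\ge0}\gamma^jw_j\delta_j$ the *drift* of $x$. A table $Q$ *pushes $x$ up* if there are $\eta,\mu>0$ such that the drift is at least $\mu$ whenever all tables in the sequence lie within $\eta$ of $Q$. Pushing down is defined symmetrically. Both are open conditions on $Q$.

A *staircase* is a closed polygonal path of tables with three properties. Each edge changes a single entry. Every entry is changed by some edge. Every table on an edge pushes the changing entry in the direction of travel.

**LEMMA 3.** *Suppose an MDP with bounded payoffs has a staircase, and let $Q_0$ be one of its vertices. For each $\varepsilon>0$ there are admissible learning rates, positive and non-increasing in time for each pair, such that with probability at least $1-\varepsilon$ the table $Q_t$ comes within $\varepsilon$ of every vertex infinitely often.*

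The proof is in Appendix A.

**THEOREM 2.** *Let $\lambda>\lambda^*(\pi)$. There are an MDP with deterministic payoffs, an initial table, and admissible learning rates such that, with probability at least $1/2$, neither $Q_t$ nor the learning policy converges. The rates depend on the history, and are positive and non-increasing in time for each pair. Unless $\lambda=1$ and $N=\infty$, five states suffice.*

**Proof:** By Lemma 3, it is enough to construct a staircase with two vertices at which some row takes values that are continuity points of $\pi$ with different action probabilities. Assume first that $\lambda<1$ or $N<\infty$, so that $\sum_jj^2w_j<\infty$.

*Choosing two rows.* Some $q$ and $h$ make the ratio in Equation 3 less than $\lambda$. Negating all payoffs and tables replaces $\pi$ by the rule $q\mapsto\pi(-q)$, so we may assume $h\le0$. With $q'=q+h$, we have

$$
G:=\lambda\langle\pi(q),q-q'\rangle-\langle\pi(q),q\rangle+\langle\pi(q'),q'\rangle>0 .
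$$

Subtracting a small constant from $q'$ makes $q'<q$ in every entry and keeps $G>0$. The expression for $G$ is affine in $\pi(q)$ and in $\pi(q')$. By regularity, we can therefore move $q$ and $q'$ to nearby continuity points while keeping $q'<q$ and $G>0$. We then shift both vectors so that $\Phi(q')=0$. Note that $\pi(q)\ne\pi(q')$, since otherwise $G\le0$.

Put $W_i=\sum_{j\ge i}w_j$, and choose

$$
0<b<\min\Big\{\frac{G}{8W_0},\ \min_a(q_a-q'_a)\Big\},\qquad H=\|q-q'\|+b .
$$

*The MDP.* The five states form the ring
$$1\to0\to d\to2\to3\to1.$$
States $1$, $2$ and $3$ advance with a small probability $\theta$ and otherwise stay put. States $0$ and $d$ always advance. Actions do not affect transitions. Action $a$ pays $q'_a+b$ in state $d$, and all other payoffs are zero. The discount is $\gamma=1-\theta^2$.

*The drifts.* Consider tables, in a fixed bounded set, in which all entries of state $i$ equal $y_i$ for $i=0,1,2,3$. Let

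$$
u=\Phi(Q(d)),\qquad\omega=\big\langle\pi(Q(d)),\ q'+b+y_2-Q(d)\big\rangle .
$$

As $\theta\to0$, the drifts are

$$
\begin{array}{ll}
\text{pair }(d,a):&q'_a+b+y_2-Q(d,a)+O(\theta),\\
\text{state }0:&u-y_0+\lambda\omega+O(\theta),\\
\text{state }1:&\theta\,[\,W_0(y_0-y_1)+W_1(u-y_0)+W_2\,\omega\,]+O(\theta^2),\\
\text{state }2:&\theta\,W_0(y_3-y_2)+O(\theta^2),\\
\text{state }3:&\theta\,W_0(y_1-y_3)+O(\theta^2).
\end{array} \tag{9}
$$

To verify this, call a departure from state $1$, $2$ or $3$ an exit. A step that stays put has error $O(\theta^2)$. By step $j$, the probability of at least one exit is at most $(j+1)\theta$, and that of at least two is at most $(j+1)^2\theta^2$. The first two lines of Equation 9 collect the errors before any exit. From state $1$, the first exit occurs at step $i$ with probability $\theta(1-\theta)^i$. The mean errors at steps $i$, $i+1$ and $i+2$ are then $y_0-y_1$, $u-y_0$ and $\omega$, up to $O(\theta^2)$. Summing over $i$ gives the third line. The last two lines follow in the same way.

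If the tables vary within $\eta$ of $Q$, Equation 9 acquires an additional error that vanishes as $\eta\to0$. For states $0$ and $1$, this requires $\pi$ to be continuous at $Q(d)$. The other lines hold for any action probabilities.

*The staircase.* Start from

$$
Q(d)=q'+H+\tfrac b2,\quad y_0=H+\tfrac b4,\quad y_1=H+\tfrac b8,\quad y_2=0,\quad y_3=H+\tfrac b{16},
$$

and make the following moves in order. The last column bounds the leading term of Equation 9 throughout the move, omitting the factor $\theta W_0$ for states $1$, $2$ and $3$.

| Step | Move | Leading term |
|---|---|---|
| 1 | lower $Q(d)$ to $q+b$ | $\le-b$ |
| 2 | lower $y_0$ to $-G/2$ | $\le b-G/2$ |
| 3 | lower $Q(d)$ to $q'+2b$ | $\le-b$ |
| 4 | lower $y_1$ to $-b$ | $\le-b$ |
| 5 | raise $y_2$ to $H$ | $\ge b/16$ |
| 6 | lower $y_3$ to $-b/2$ | $\le-b/2$ |
| 7 | raise $Q(d)$ to $q'+H+b/2$ | $\ge b/2$ |
| 8 | raise $y_0$ to $H+b/4$ | $\ge b/4$ |
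| 9 | raise $y_1$ to $H+b/8$ | $\ge b/8$ |
| 10 | lower $y_2$ to $0$ | $\le-b/2$ |
| 11 | raise $y_3$ to $H+b/16$ | $\ge b/16$ |

In step 2, $u+\lambda\omega=b-G$. This is where the assumption $\lambda>\lambda^*$ enters. In step 4, $u=2b$ and $\omega=-b$. Since $W_0-W_1=1$, the bracket in Equation 9 is then at most
$$-G/2+2bW_0-W_0y_1\le-W_0(y_1+2b).$$
In steps 8 and 9, $u=H+b/2$ and $\omega=b/2$. The other bounds can be read directly from Equation 9.

The path is closed and does not depend on $\theta$. Whenever $y_0$ or $y_1$ moves, $Q(d)$ is a shift of $q$ or $q'$, and hence a continuity point. For small $\theta$, each table on the path therefore pushes all $m$ moving entries in the required direction. By openness and compactness, we can replace each move by finitely many short edges that change one entry at a time. The result is a staircase on which the policy at $d$ takes both values $\pi(q)$ and $\pi(q')$.

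*The case $\lambda=1$, $N=\infty$.* A constant rule has threshold one, so $\pi$ is not constant. By regularity, it has continuity points $q^+$ and $q^-$ with $\pi(q^+)\ne\pi(q^-)$. Shift them so that $q^+>q^-$ in every entry. Choose a payoff vector $\rho$ with $\langle\pi(q^\pm),\rho\rangle=\pm1$.

Use a deterministic ring of $2M+2$ states, each with payoffs $\rho$. Give $M+1$ consecutive states the row $q^+$ and the others the row $q^-$. Raise the row just before the $q^+$ block to $q^+$. Then lower the row just before the $q^-$ block to $q^-$. This rotates the pattern by one state, so repeating it gives a closed path.

The errors now telescope, and the drift of $x$ is the expected discounted return minus $Q(x)$. Each moving row is followed by at least $M$ copies of the row it is moving toward. Its drift therefore differs from $\pm\sum_{j=1}^M\gamma^j$ by at most
$$\|\rho\|+\|q^+\|+\|q^-\|+\gamma^M\|\rho\|/(1-\gamma),$$
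plus an error that vanishes with $\eta$. Taking $\gamma$ near one and then $M$ large gives the required signs. ∎

**COROLLARY 1.**

1. *For $N\ge2$, online $N$-step SARSA is reliable if and only if $\pi$ is constant.*
2. *If SARSA(λ) is reliable under $\pi$, then every $q$ satisfies*
$$\max_aq_a-\Phi(q)\ \ge\ \lambda\big(\max_aq_a-\langle\pi(0),q\rangle\big).$$
3. *Under Boltzmann exploration at a fixed positive temperature, SARSA(λ) is not reliable for any $\lambda\ge0$.*

**Proof:** If $\lambda^*=1$, Lemma 2 with $\ell=1$ gives $\langle\pi(q),\bar q\rangle=\Phi(\bar q)$ for all $q$ and $\bar q$, so $\pi$ is constant. The converse is immediate. For part 2, apply Equation 3 at the constant vector $\max_aq_a$, with $h=q-\max_aq_a$. For part 3, the Boltzmann backup $\Phi(-M\mathbf 1_a)$ is negative for $M>0$ and tends to zero as $M\to\infty$. Thus $\Phi$ is not monotone. ∎

Part 2 states the cost of looking ahead. A rule that supports traces with parameter $\lambda$ must give up at least a fraction $\lambda$ of the advantage of greedy choice over uninformed choice. For example, the mellowmax backup of Asadi and Littman (2017) is monotone and stays within a constant of the maximum, so their policy has $\lambda^*=0$. Part 3 confirms the Boltzmann conjecture of Singh et al. for their class of learning rates.

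### 3.3. Convergence and Optimality under Ordinal Learning Policies

An *ordinal* rule assigns a strictly positive probability vector $p^\sigma$ to each ranking $\sigma$ of the actions. At $q$ it uses the ranking that sorts $q$ in decreasing order, with ties broken by action index. Unlike an RRR policy, it may take the identities of the actions into account.

We call an ordinal rule *local* if exchanging two adjacently ranked actions never changes the probability of a third. Any two rankings with the same set $B$ in the top $|B|$ places are connected by adjacent exchanges inside $B$ or inside its complement. A local rule therefore gives $B$ the same total probability $v(B)$ under all these rankings. An action $a$ that is ranked just below the top set $B$ has probability $v(B\cup\{a\})-v(B)$, and $\Phi$ is the Choquet integral with respect to $v$. The function $v$ is *submodular* if this probability is non-increasing in $B$. Equivalently, promoting an action by one place never makes it less likely.

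Following Singh et al., a *restricted policy* fixes one ranking $\sigma$ in each state and acts there according to $p^\sigma$. It is *optimal* if it maximizes the value of every state among restricted policies.

The combinatorial conditions here are classical. They are Gibbard's (1977) localized and non-perverse conditions for voting schemes, and the link between sorting and submodularity is due to Edmonds (1970) and Lovász (1983). The next theorem shows what they decide for on-policy learning.

**THEOREM 3.** *Let $\pi$ be an ordinal rule.*

1. *If $\pi$ is not local, then $\lambda^*<0$. If it is local, then*
$$\lambda^*\ge\min_{a,\sigma,\sigma'}p^\sigma(a)/p^{\sigma'}(a)>0 .$$
2. *If $\pi$ is local, then ranking by $\bar Q$ gives an optimal restricted policy in every MDP if and only if $v$ is submodular.*
3. *If $\pi$ is local and $v$ is submodular, then*
$$\lambda^*=\min_a\frac{1-v(A\setminus\{a\})}{v(\{a\})}.$$

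**Proof:** Suppose $\lambda^*\ge0$, so that $\Phi$ is continuous. Let $\sigma$ and $\sigma'$ differ by exchanging adjacent actions $a$ and $b$. Continuity gives $\langle p^\sigma-p^{\sigma'},q\rangle=0$ for every $q$ that is sorted by $\sigma$ and has $q_a=q_b$ as its only tie. These vectors form an open subset of the hyperplane $q_a=q_b$. Hence $p^\sigma-p^{\sigma'}$ is a multiple of $\mathbf 1_a-\mathbf 1_b$, and the rule is local.

Conversely, suppose the rule is local. Exchanging tied actions does not change $\langle p^\sigma,q\rangle$, so this number equals $\Phi(q)$ for every $\sigma$ that sorts $q$. Cut the segment from $q$ to $q+h$ into pieces, each sorted by a single ranking. This expresses $\Phi(q+h)-\Phi(q)$ as a convex combination of numbers $\langle p^\sigma,h\rangle$, which proves the bound in part 1.

For part 2, let $v$ be submodular. Exchanging an adjacent pair that is out of order for $q$ cannot decrease $\langle p^\sigma,q\rangle$. Thus $\Phi(q)=\max_\sigma\langle p^\sigma,q\rangle$. By Equation 4, the Bellman operator of any restricted policy maps $\bar Q$ to a table no larger than $\bar Q$. Iterating shows that the policy's Q values are at most $\bar Q$, and its state values are at most $\Phi(\bar Q(s))$. Equality holds for every restricted policy that sorts $\bar Q$.

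If $v$ is not submodular, there is a ranking $\sigma$, with $a$ just above $b$, in which exchanging the two makes $a$ more likely. Take a one-state MDP whose payoffs are strictly sorted by $\sigma$. Then $\bar Q$ is also sorted by $\sigma$, but the exchanged ranking earns strictly more.

For part 3, submodularity makes the probability of $a$ largest when $a$ is first and smallest when it is last. The bound in part 1 is then the stated formula. Taking $q=\mathbf 1_a$ and $h=-M\mathbf 1_a$ in Equation 3, and letting $M\to\infty$, gives the reverse inequality. ∎

**COROLLARY 2.** *Under an RRR policy with $T(m)>0$, SARSA(λ) is reliable if and only if*
$$\lambda\le T(m)/T(1).$$
*In that range, w.p.1 the learning policy is an optimal restricted policy at all sufficiently late times.*

**Proof:** The rule is local, and $v(B)=T(1)+\dots+T(|B|)$ is submodular. Once $Q_t$ is close enough to $\bar Q$, every ranking that sorts $Q_t(s)$ also sorts $\bar Q(s)$. ∎

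For $\epsilon$-greedy exploration, the threshold is $\epsilon/(m-(m-1)\epsilon)$. Theorem 3 also covers rules outside the RRR class. For example, taking the best of $n$ draws from a positive distribution $\nu$ gives the submodular function $v(B)=1-(1-\nu(B))^n$.

### 3.4. Non-Convergence of SARSA(0) under Non-Local Learning Policies

A common way to explore is to find the greedy action and add noise to it, so that $p^\sigma$ depends only on the top action. Such a rule is local exactly when each action $c$ has a single probability $\nu_c$ whenever it is not greedy. With $\epsilon=\sum_c\nu_c$, the action distribution is then $(1-\epsilon)\mathbf 1_a+\nu$ when $a$ is greedy. If being greedy does not make an action less likely, then $\epsilon\le1$. The rule is thus $\epsilon$-greedy with a fixed, possibly non-uniform, exploration distribution.

Noise that favors the neighbors of the greedy action is therefore not local. Examples are discretized Gaussian noise on three or more actions, and independent flips, with probability below $1/2$, of two or more action bits. For such rules, failure requires neither a large discount nor adaptive learning rates.

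**THEOREM 4.** *Let $\pi$ be an ordinal rule that is not local, and fix any $0<\gamma<1$. There is an MDP with discount $\gamma$ that has the following property. Run SARSA(0) from any initial table, using for all pairs one deterministic, non-increasing sequence $\alpha_t\le1$ with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then w.p.1 neither $Q_t$ nor the learning policy converges.*

**Proof:** We use a jump of $\Phi$ as a switch and couple two switches into an oscillator, as in the networks of Glass and Pasternack (1978).

Because the rule is not local, the argument for Theorem 3 gives rankings $\sigma,\sigma'$ that differ by exchanging adjacent actions $a,b$, and a vector $q$ with $\langle p^\sigma,q\rangle\ne\langle p^{\sigma'},q\rangle$. This $q$ is sorted by both rankings, and its only tie is $q_a=q_b$. After renaming, positive scaling and shifting, we may assume that $\sigma$ puts $a$ above $b$ and that

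$$
\langle p^\sigma,q\rangle=1,\qquad\langle p^{\sigma'},q\rangle=-1 .
$$

*The MDP.* Let $\theta>0$ be small. There are two states, $1$ and $2$, and a corridor of $L\ge2$ further states, where $\gamma^L\le\theta^2$. In the corridor, every action pays zero and advances one place. The last corridor state leads to $1$ or $2$ with equal probability. In states $1$ and $2$, action $c$ pays $q_c$ and leads to the start of the corridor, with two exceptions:

- Pair $(1,a)$ instead leads to state $1$ with probability $\theta$ and to state $2$ with probability $2\theta$.
- Pair $(2,b)$ instead leads to state $1$ with probability $2\theta$.

Constants in $O(\cdot)$ below depend only on the rule, $q$ and $\gamma$.

*The targets.* Every pair is reached within a bounded time with probability bounded below. Since $\alpha_t$ is non-increasing, the conditional Borel–Cantelli lemma shows that the rates are admissible. The tables are bounded by $\max\{\|Q_0\|,\|q\|/(1-\gamma)\}$, and sums of bounded martingale differences weighted by $\alpha_t$ converge w.p.1. Consequently, if the conditional mean of the target $r_t+\gamma Q_t(x_{t+1})$ lies in a closed interval at all late visits to $x$, then so do all limit points of $Q_t(x)$.

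We apply this fact repeatedly. First, $\limsup_t\|Q_t\|\le\|q\|/(1-\gamma)$. Next, the entries at the start of the corridor are eventually $O(\theta^2)$. Hence the rows of states $1$ and $2$ are eventually $q+O(\theta)$, and for small $\theta$ each is ranked by $\sigma$ or $\sigma'$. Let $\xi_i=1$ when state $i$ is ranked by $\sigma$, and $\xi_i=-1$ otherwise. Then $\Phi(Q_t(i))=\xi_i+O(\theta)$.

The mean targets of the two exceptional pairs are therefore eventually

$$
(1,a):\ \ q_a+\gamma\theta(\xi_1+2\xi_2)+O(\theta^2),\qquad
(2,b):\ \ q_b+2\gamma\theta\,\xi_1+O(\theta^2). \tag{10}
$$

Every other pair $(i,c)$ eventually has mean target and value $q_c+O(\theta^2)$. Define

$$
z_i=\frac{Q_t(i,a)-Q_t(i,b)}{\gamma\theta},\qquad\text{so that eventually }\ \xi_iz_i=|z_i|\ \text{ and }\ z_i=O(1).
$$

*The policy never settles.* If $\xi_1$ is eventually constant, Equation 10 gives $z_2=-2\xi_1+O(\theta)$, so eventually $\xi_2=-\xi_1$. If $\xi_2$ is eventually constant, it gives $\xi_2z_1\ge1-O(\theta)$, so eventually $\xi_1=\xi_2$. Either assumption thus implies both conclusions, which are incompatible. Both signs change infinitely often, and $Q_t$ can converge only if $z=(z_1,z_2)\to0$.

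*The values never settle.* Consider the convex function

$$
\psi(z)=\max\Big\{\frac{z_1}{p^\sigma(a)},\frac{-z_1}{p^{\sigma'}(a)}\Big\}+\max\Big\{\frac{z_2}{p^\sigma(b)},\frac{-z_2}{p^{\sigma'}(b)}\Big\}.
$$

Let $g_t$ be the gradient of the linear piece selected by the signs $\xi_i$ at time $t$. By convexity, for all large $t$,
$$\psi(z(t+1))-\psi(z(t))\ge\langle g_t,z(t+1)-z(t)\rangle.$$
Write the conditional mean of the right side given $\mathcal H_t$ as $\alpha_tM_t$. Then $M_t$ is bounded, vanishes in the corridor, and is eventually $O(1)$.

Call $t$ an *entry time* if $s_{t-1}$ is the last corridor state. The update at time $t-1$ then leaves the rows of states $1$ and $2$ unchanged. The probabilities of selecting the exceptional actions cancel the denominators in $\psi$. At late entry times, Equation 10 therefore gives

$$
\begin{aligned}
E\{M_t\mid\mathcal H_{t-1}\}&=\tfrac12\xi_1(\xi_1+2\xi_2-z_1)+\tfrac12\xi_2(-2\xi_1-z_2)+O(\theta)\\
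&=\tfrac12\big(1-|z_1|-|z_2|\big)+O(\theta).
\end{aligned}
$$

Let $I_n$ be the sum of $\alpha_t$ over entry times before $n$, so that $I_n\to\infty$. Let $J_n$ be the corresponding sum over the other visits to states $1$ and $2$. A visit to these states is immediately followed by another with probability at most $3\theta$, and $\alpha_{t+1}\le\alpha_t$. Thus $J_n\le3\theta(I_n+J_n)$ plus a term that is bounded w.p.1.

Sum the increments of $\psi$ and discard the convergent martingales. On the event $z\to0$, we obtain
$$\psi(z(n))\ge\big(\tfrac12-O(\theta)-o(1)\big)I_n.$$
For small $\theta$ the right side tends to infinity, a contradiction. ∎

## 4. Conclusion

For lookup tables and the persistent rules of Section 2.2, the single-step convergence guarantee extends to SARSA(λ) exactly as far as $\lambda^*(\pi)$. Rank-based exploration supports traces up to $T(m)/T(1)$ at every discount, a range that shrinks to zero as the policy becomes greedy. Among ordinal rules, locality decides single-step convergence, and submodularity decides whether the limit is the best restricted policy.

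The threshold concerns a guarantee over all MDPs and all admissible learning rates. A particular discount or learning-rate schedule may still give convergence above it. Theorem 4 excludes this for non-local ordinal rules under SARSA(0) with a shared non-increasing rate. We have not determined the exact range of $\lambda$ for local rules under such a rate.

## Appendix A

### Following a Staircase

**Proof of Lemma 3:** By compactness, the same $\eta$ and $\mu$ serve for every table on the staircase. The errors $\delta_t$ are bounded while the table is within $\eta$ of the staircase. Choose $J$ so that this bound, multiplied by $\sum_{j\ge J}\gamma^j$, is at most $\mu/4$. Let $\varepsilon_1$ be small and put $\varepsilon_{k+1}=\varepsilon_k^2$. Constants below do not depend on $k$ or $\varepsilon_1$.

*The rates.* Phase $k$ handles the $k$th edge, counting cyclically. Say that this edge raises the entry $x$; lowering is symmetric. During the phase, $x$ has rate $\varepsilon_k$ and all other pairs have rate $\varepsilon_{k+1}$. Each pair's rate is thus positive and non-increasing.

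The phase *succeeds* when $Q_t(x)$ reaches or passes its value at the end of the edge. It *fails* if, before that, the table moves more than $\eta/2$ from the edge or $K/\varepsilon_k$ steps elapse. The constant $K$ is chosen below.

*Errors do not accumulate.* Suppose all phases before $k$ succeeded. In any phase $i\le k$, visits to the slow pairs change the table by a total of $O(K\varepsilon_{i+1}/\varepsilon_i)=O(\varepsilon_i)$. Traces that remain at the end of phase $i$ cause a further total change of $O(\varepsilon_i)$. A successful phase leaves its moving entry within $O(\varepsilon_1)$ of the prescribed value. Since $\sum_i\varepsilon_i=O(\varepsilon_1)$, phase $k$ starts within $O(\varepsilon_1)$ of its initial vertex, and its slow entries stay that close.

*Each phase is likely to succeed.* Let phase $k$ start at time $\tau$, and put $Y_i=\sum_{j<J}\gamma^jw_j\delta_{i+j}$. Group the updates by the visit that created their trace. Throughout the phase,

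$$
Q_t(x)-Q_\tau(x)\ \ge\ \varepsilon_k\sum_{\tau\le i<t,\ x_i=x}\big(Y_i-\mu/4\big)-O(\varepsilon_1).
$$

The table moves by only $O(\varepsilon_1)$ in $J$ steps. The pushing property therefore gives $E\{Y_i\mid\mathcal H_i\}\ge3\mu/4$ at each of these visits.

Split the terms $Y_i-E\{Y_i\mid\mathcal H_i\}$ according to $i$ modulo $J$. Each class forms a martingale with bounded increments and at most $K/\varepsilon_k+1$ terms. By Doob's inequality, except with probability $O(\varepsilon_k)$, throughout the phase

$$
Q_t(x)-Q_\tau(x)\ \ge\ \tfrac{\mu}{2}\,\varepsilon_k\cdot\#\{i:\tau\le i<t,\ x_i=x\}-\tfrac\eta4-O(\varepsilon_1). \tag{11}
$$

For small $\varepsilon_1$, this keeps the table within $\eta/2$ of the edge.

By communication and persistence, $x$ is visited within any $|S|+1$ steps of the phase with conditional probability bounded below. Hence there is a $c>0$, independent of $K$, such that the phase lasts $K/\varepsilon_k$ steps with fewer than $cK/\varepsilon_k$ visits only with probability $O(\varepsilon_k)$. Choose $K$ so that $\mu cK/2$ exceeds the length of the longest edge plus $\eta$. By Equation 11, phase $k$ then fails with conditional probability $O(\varepsilon_k)$.

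All phases therefore succeed with probability $1-O(\varepsilon_1)$. On that event, the table comes within $O(\varepsilon_1)$ of each vertex infinitely often. The squared rates sum to $O(\sum_k\varepsilon_k)<\infty$. The rates used at each pair have infinite sum, because its entry travels an infinite distance while the errors stay bounded.

*Admissibility after a failure.* If a phase fails, let the pairs take turns in cyclic order. The pair whose turn it is keeps its rate until the rates used at its visits during the turn sum to at least one. All other rates are halved at every step.

The rates used in one turn have a uniformly bounded sum. Since $1+\|Q_{t+1}\|\le(1+O(\|e_t\|))(1+\|Q_t\|)$, the table stays bounded during the turn. By persistence, the turn ends w.p.1. The largest rate at least halves every two turns, so the squared rates are summable. The rates are thus admissible w.p.1, and taking $\varepsilon_1$ small completes the proof. ∎
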